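\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\par\medskip\noindent\underline{#1:}\ }
\renewcommand{\arraystretch}{1.25}

\begin{document}
\title{Optimal Batch Size in Coded Computing for Any Number of Workers under Shifted Gamma Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coded computing system runs a job on $n$ workers in successive batches and ends each batch when $k$ workers have finished it. For i.i.d.\ shifted exponential unit service times and $n\to\infty$, Saha, Soljanin, and Whiting argued by a normal approximation that the expected job completion time is minimized by the smallest or the largest batch size. We prove this in their model, without approximation, for every $n$, every $k$, and every shifted gamma service time. The conclusion persists when batches may be unequal and chosen adaptively. For shifted exponential service we also determine which extreme wins. For each task size $s\ge2$ there is an explicit rate $R_s$ such that unit batches are optimal if $k\le nR_s$ and a single batch is optimal if $k\ge(n+1)R_s$. At most one value of $k$ is left for direct comparison. The rates $R_s$ decrease from about $0.715$ to $1-1/e$. The proofs rest on a total positivity property of the Lorenz curves of the gamma family.
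\end{abstract}

\section{Introduction}

A job that runs on many machines is delayed by the slowest of them \cite{dean}. Erasure coding reduces this delay: with an $(n,k)$ maximum distance separable (MDS) code, the outputs of any $k$ of the $n$ workers determine the result \cite{lee}. The best code rate $R=k/n$ depends on the service time distribution and on how it scales with the task size \cite{peng}. Many coded schemes also cut each task into batches \cite{kiani,ferdinand,wang}, which makes the batch size a second design parameter.

Saha, Soljanin, and Whiting \cite{ssw} studied how the two parameters interact. For arbitrary service times, they showed that the smallest batch is optimal when $k=1$ and the largest when $k=n$. Their main result \cite[Thm.~3]{ssw} states that, for shifted exponential service, one of these two sizes is optimal at every rate. It concerns the limit $n\to\infty$, where the cost is a gamma quantile divided by its shape parameter. The argument replaces a Poisson distribution by a normal one and finds the sign of the resulting derivative by inspection. In the same limit, \cite[Thm.~4]{ssw} states that the largest batch is optimal at rates above $R'\approx0.72$. Finite systems with $1<k<n$ are examined there by simulation.

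The dependence of gamma quantiles on the shape parameter has its own literature. Van Zwet \cite{zwet} ordered the gamma family by convex transformations, and Saunders and Moran \cite{saunders} proved monotonicity of ratios and differences of quantiles. Brain and Mi \cite{brain} showed that a chi-square quantile divided by the degrees of freedom is monotone for a range of probability levels. Related work treats the median \cite{berg}, tail probabilities \cite{pinelis}, and crossings of distribution functions \cite{bock,yu}. For finite $n$, however, the cost is an average over all quantile levels, and an average of unimodal functions need not be unimodal. We know of no earlier result that handles this average for general $k$ and $n$.

In this paper we prove that every expected order statistic of a gamma sample, divided by the shape parameter, is unimodal in that parameter. For shifted gamma service, this gives the optimality of an extreme batch size for all $n$ and $k$, among all adaptive batching policies. The same argument gives an exact proof of the limiting statement of \cite{ssw}. For shifted exponential service, we then locate the switch between the two extremes to within one value of $k$.

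Sec.~\ref{sec:model} describes the system, and Sec.~\ref{sec:problem} states the problem and summarizes the answers in Table~\ref{tab:summary}. Sec.~\ref{sec:gamma} contains the theorems and all proofs. It also treats the joint choice of rate and batch size, a class of non-MDS codes, and a service time for which neither extreme is optimal.

\section{Distributed System Model}\label{sec:model}

We use the model of \cite{ssw}, with a wider class of batching schemes and service times.

\head{Job, Tasks, and Code} A job consists of $J$ indivisible computing units (CUs). The master divides it into $k$ tasks of $s=J/k$ CUs and encodes these with an MDS code into $n$ tasks of the same size, one per worker. We assume $n\ge2$ throughout, since batching has no effect on a single worker.

\head{Batching Policies} Work proceeds in generations. In generation $i$, each worker receives the next $b_i\ge1$ CUs of its task. The generation ends when $k$ workers have finished. Unfinished work is then dropped, and the next generation starts with no overhead. A \emph{policy} chooses each $b_i$ from the past observations, possibly at random, so that $\sum_i b_i=s$. The schemes of \cite{ssw} are the policies with $b_i=b$ for a fixed divisor $b$ of $s$.

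\head{Service Time and Scaling} The CU service times are i.i.d.\ over workers and CUs, and a worker's time for a batch is the sum of its CU times. Let $Z_a$ denote a gamma variable with density $p_a(x)=x^{a-1}e^{-x}/\Gamma(a)$ and distribution function $P(a,x)$. The service time of a CU is \emph{shifted gamma} if it is distributed as
\[
X=\Delta+WZ_\alpha,\qquad \Delta\ge0,\quad W>0,\quad\alpha>0 .
\]
The case $\alpha=1$ is the \emph{shifted exponential} distribution.

\section{Performance Metric and Problem Statement}\label{sec:problem}

\subsection{Performance Metric: Job Completion Time}

Let $Z^a_{k:n}$ be the $k$-th smallest of $n$ independent copies of $Z_a$, and put
\[
f_k(a)=\frac1a\,\E\big[Z^a_{k:n}\big],\qquad a>0 .
\]
A worker's time for $b$ CUs is distributed as $b\Delta+WZ_{\alpha b}$. Given the past, a generation of size $b$ therefore has mean duration $b\,c_k(b)$, where
\[
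c_k(b)=\Delta+\alpha Wf_k(\alpha b)
\]
is the cost per CU. There are at most $s$ generations, so the job completion time $T$ of any policy satisfies
\begin{equation}\label{eq:T}
\E[T]=\E\Big[\sum_i b_i\,c_k(b_i)\Big].
\end{equation}

\subsection{Problem Statement and Summary of Results}

\begin{table*}[t]
\centering
\caption{Optimal Batch Size for Fixed Redundancy ($n\ge2$ workers, task size $s\ge2$, all adaptive policies)}
\label{tab:summary}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Service time} & \textbf{Condition} & \textbf{Optimal batch size} & \textbf{Result}\\ \hline
Shifted gamma & any $k$ & $1$ or $s$ & Theorem~\ref{thm:main}\\ \hline
Shifted gamma & $\E[X_{k:n}]\le\E[X]$ & $1$ & Theorem~\ref{thm:switch}\\ \hline
Shifted gamma & $\E[X_{k:n}]>\E[X]$ and $s$ large enough & $s$ & Theorem~\ref{thm:switch}\\ \hline
Shifted exponential & $k\le nR_s$ & $1$ & Theorem~\ref{thm:rate}\\ \hline
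Shifted exponential & $k\ge(n+1)R_s$ & $s$ & Theorem~\ref{thm:rate}\\ \hline
\end{tabular}
\end{table*}

We first minimize \eqref{eq:T} over all policies for fixed $n$, $k$, and $s$. Table~\ref{tab:summary} lists the answers; in it, $X_{k:n}$ is the $k$-th smallest of $n$ CU times. We write $b^*=1$ or $b^*=s$ when the corresponding policy is the only optimal one. We then let the master choose $k$ as well.

Call a function $f$ \emph{strictly unimodal} if
\begin{equation}\label{eq:uni}
f(a_2)>\min\{f(a_1),f(a_3)\}\quad\text{for all }a_1<a_2<a_3 .
\end{equation}
This includes strictly monotone functions. The main task is to prove \eqref{eq:uni} for $f_k$.

\section{Shifted Gamma Service Time}\label{sec:gamma}

\subsection{Optimum Batch Size and Redundancy}

\head{Expected Job Completion Time} For $a>0$ and $0<u<1$, let $q=q(a,u)$ solve $P(a,q)=u$. This function is smooth by the implicit function theorem. A prime on a function of $(a,u)$ denotes $\partial/\partial u$, and
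\[
D=a\,\frac{\partial}{\partial a}\quad\text{at fixed }u .
\]
The two derivatives commute. Define
\[
g=\frac qa,\qquad I=\frac{q\,p_a(q)}{a}=\frac{q^ae^{-q}}{\Gamma(a+1)} .
\]
Since $q'=1/p_a(q)$, we have
\begin{equation}\label{eq:ode}
I'=1-g,\qquad Ig'=g/a .
\end{equation}
The function $I$ vanishes at both ends of $(0,1)$. Thus $u-I=\int_0^ug$ is the Lorenz curve of $Z_a$, and $0<I<1$.

The $k$-th smallest of $n$ uniform variables has density
\[
w_k(u)=n\binom{n-1}{k-1}u^{k-1}(1-u)^{n-k}.
\]
Integration by parts gives
\begin{equation}\label{eq:f}
f_k(a)=\int_0^1g\,w_k\,du=1+\int_0^1I\,w_k'\,du .
\end{equation}
The limiting cost in \cite{ssw} is obtained by replacing $f_k(b)$ with $g(b,R)$.

Our first lemma computes the derivatives of these functions with respect to the shape. Its sign statements are infinitesimal forms of orderings of the kind studied in \cite{zwet,saunders}. We derive them from the forward equation of the gamma process.

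\begin{lemma}\label{lem:first}
Let $\xi$ be a standard exponential variable, and let $V$ be independent of $\xi$ with density $a(1-v)^{a-1}$ on $(0,1)$. Put
\begin{gather*}
\ell=\E\Big[\frac1{\xi+qV}\Big],\\
r=\E\Big[\frac{\xi}{\xi+qV}\Big],\qquad
\theta=\E\Big[\frac{\xi}{(\xi+qV)^2}\Big].
\end{gather*}
Then $D\log q=\ell=r+\theta$, and
\begin{equation}\label{eq:logder}
\begin{gathered}
D\log g=r+\theta-1,\qquad D\log g'=\theta-1,\\
D\log I=r-1 .
\end{gathered}
\end{equation}
Moreover, $0<r<1$, $\theta>0$, $r'<0$, and $\theta'<0$.
\end{lemma}

\begin{proof}
For $0<\eta<1$ we have
\begin{equation}\label{eq:dom}
(\xi+qV)^{-1}\le q^{-\eta}\,\xi^{\eta-1}V^{-\eta},
\end{equation}
and the right side is integrable. So the three expectations are finite. Since $V/(\xi+qV)\le1/q$, they may be differentiated in $q$ under the expectation.

The Laplace transform of $P(a,\cdot)$ is $(1+t)^{-a}/t$. The derivative $\partial_aP$ is bounded, locally uniformly in $a$, so $-\partial_aP$ has transform $(1+t)^{-a}\log(1+t)/t$. The factor $\log(1+t)/t$ is the transform of $E_1(x)=\int_x^\infty e^{-y}\,dy/y$. By uniqueness and continuity,
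\[
-\partial_aP(a,x)=\int_0^xp_a(y)E_1(x-y)\,dy,\qquad x>0.
\]
Differentiate $P(a,q)=u$ and substitute $y=q(1-v)$ to get
\[
Dq=q\int_0^1a(1-v)^{a-1}e^{qv}E_1(qv)\,dv .
\]
Since $e^cE_1(c)=\E[1/(\xi+c)]$ for $c>0$, this is $Dq=q\ell$.

Integration by parts gives $\E[c/(\xi+c)^2]=\E[\xi/(\xi+c)]$. Regarding $\ell$ as a function of $(a,q)$, we obtain
\begin{equation}\label{eq:lq}
-q\,\partial_q\ell=\E\Big[\frac{qV}{(\xi+qV)^2}\Big]=r,
\end{equation}
and hence $\ell=r+\theta$. It follows that
\[
Dq'=(q\ell)'=(\ell-r)q'=\theta q' .
\]
This proves the first two formulas in \eqref{eq:logder}. The third follows from $I=g/(ag')$. Finally, the definitions show that $0<r<1$, $\theta>0$, $\partial_qr<0$, and $\partial_q\theta<0$, and we know that $q'>0$.
\end{proof}

Now let
\[
A=-DI=(1-r)I .
\]
This is the derivative of the Lorenz curve with respect to $\log a$, and $0<A<1$. The next lemma is the key step. It implies that $A$ is strictly totally positive of order two in $(1/a,u)$.

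\begin{lemma}\label{lem:key}
The function $\rho=-D\log A$ satisfies $\rho'>0$ for all $a>0$ and $0<u<1$.
\end{lemma}

\begin{proof}
Put $B=D^2I=-DA$, so that $\rho=B/A$. We must show that
\[
\Omega=\frac{A^2\rho'}{g}=\frac{AB'-A'B}{g}
\]
is positive. We derive a differential equation for $\Omega$, show that $\Omega$ vanishes at both ends, and apply a minimum principle.

\emph{Step 1: the equation.} Consider the linear operator
\[
\mathcal Lh=\frac hI+\frac{h'}g-\frac{h''}{g'} .
\]
By \eqref{eq:ode}, $(D^jI)'=-D^jg$ and $(D^jI)''=-D^jg'$ for $j\ge1$. Hence
\begin{equation}\label{eq:L}
\mathcal L(D^jI)=\frac{D^jI}{I}-\frac{D^jg}{g}+\frac{D^jg'}{g'} .
\end{equation}
For $j=1$, \eqref{eq:logder} gives
\begin{equation}\label{eq:const}
\mathcal L(DI)=(r-1)-(r+\theta-1)+(\theta-1)=-1,
\end{equation}
so $\mathcal LA=1$. For $j=2$, apply the identity
\[
D^2h/h=D(D\log h)+(D\log h)^2
\]
to each term of \eqref{eq:L}. The three terms $D(D\log h)$ cancel, because the combination in \eqref{eq:const} is constant. What remains is
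\begin{align*}
S:=\mathcal LB&=(r-1)^2-(r+\theta-1)^2+(\theta-1)^2\\
&=1-2r\theta .
\end{align*}
By Lemma~\ref{lem:first}, $S'>0$. Differentiating $\Omega$ gives
\begin{align}
\Omega'&=\frac{AB''-A''B}{g}-\frac{(AB'-A'B)g'}{g^2}\notag\\
&=\frac{g'}{g}\,(B\,\mathcal LA-A\,\mathcal LB)
=\frac{Ag'}{g}\,(\rho-S).\label{eq:Omega}
\end{align}

\emph{Step 2: the boundary values.} At a fixed $a$, call a function \emph{moderate} if it is $O(q^{-\eta})$ for every $\eta>0$ as $q\to0$, and is polynomially bounded as $q\to\infty$. Sums and products of moderate functions are moderate, and so are $q$, $\log q$, and $r$.

By \eqref{eq:dom}, $\ell$ is moderate. The same bound applies to $\partial_a\ell$ at fixed $q$, since this derivative only inserts the factor $1/a+\log(1-V)$ in the expectation. By \eqref{eq:lq},
\[
D\ell=a\,\partial_a\ell-r\ell
\]
is moderate. With $\psi$ the digamma function, the definition of $I$ gives
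\[
r-1=D\log I=a\log q-a\psi(a+1)+(a-q)\ell .
\]
Applying $D$ and using $Dq=q\ell$ shows that $Dr$ is moderate. Therefore all of
\begin{align*}
A/I&=1-r,& B/I&=Dr+(r-1)^2,\\
Dg/g&=\ell-1,& D^2g/g&=D\ell+(\ell-1)^2
\end{align*}
are moderate. Since $A'=Dg$ and $B'=-D^2g$,
\[
\Omega=-I\Big(\frac AI\,\frac{D^2g}{g}+\frac BI\,\frac{Dg}{g}\Big).
\]
This is $q^ae^{-q}$ times a moderate function. So $\Omega\to0$ as $u\to0$ and as $u\to1$.

\emph{Step 3: the minimum principle.} Fix $a$, and suppose that $\Omega\le0$ somewhere in $(0,1)$. By Step 2, $\Omega$ attains its minimum at an interior point. There $\Omega\le0$, $\Omega'=0$, and $\Omega''\ge0$. By \eqref{eq:Omega}, $\rho=S$ at this point, and differentiating \eqref{eq:Omega} gives
\[
\Omega''=\frac{Ag'}{g}\Big(\frac{g\,\Omega}{A^2}-S'\Big)<0 .
\]
This contradiction proves that $\Omega>0$.
\end{proof}

The main theorem now follows by the classical variation-diminishing argument \cite{karlin}.

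\begin{theorem}\label{thm:main}
Let $n\ge2$ and $1\le k\le n$.

(a) The function $f_k$ is strictly unimodal on $(0,\infty)$. So is $g(\cdot,R)$ for every $0<R<1$.

(b) For shifted gamma service and every task size $s$, the minimum of $\E[T]$ over all policies is
\[
s\,\min\{c_k(1),c_k(s)\}.
\]
With probability one, an optimal policy uses either $s$ unit batches or one batch of size $s$.
\end{theorem}

\begin{proof}
(a) Since $0<A<1$, we may differentiate \eqref{eq:f} under the integral:
\[
Df_k(a)=-\int_0^1A(a,u)\,w_k'(u)\,du .
\]
For $k=1$ and $k=n$, the derivative $w_k'$ has constant sign, so $f_k$ is strictly monotone. Otherwise let $u_0=(k-1)/(n-1)$. Then $w_k'$ is positive on $(0,u_0)$ and negative on $(u_0,1)$. Write
\begin{equation}\label{eq:ratio}
\frac{Df_k(a)}{A(a,u_0)}=-\int_0^1\frac{A(a,u)}{A(a,u_0)}\,w_k'(u)\,du .
\end{equation}
By Lemma~\ref{lem:key},
\[
D\log\frac{A(a,u)}{A(a,u_0)}=\rho(a,u_0)-\rho(a,u)
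\]
has the same sign as $w_k'(u)$. So the integrand in \eqref{eq:ratio} is strictly increasing in $a$ for every $u\ne u_0$, and the left side is strictly decreasing in $a$. Thus $Df_k$ has at most one zero, and at a zero it passes from positive to negative. This proves \eqref{eq:uni} for $f_k$.

For the quantile, $Dg/A=A'/A=(\log A)'$, so
\[
D(Dg/A)=-\rho'<0 .
\]
Hence $Dg(\cdot,R)$ has the same sign pattern.

(b) By (a), $c_k(b)>\min\{c_k(1),c_k(s)\}$ for $1<b<s$. Insert this in \eqref{eq:T} and use $\sum_ib_i=s$. This gives the stated lower bound, which is strict if some $b_i\notin\{1,s\}$ with positive probability. The better of the two extreme policies attains the bound.
\end{proof}

The statement about $g(\cdot,R)$ gives an exact proof of \cite[Thm.~3]{ssw}. We next show that the preference between the two extremes changes at most once as $k$ or $s$ grows. For $s\ge2$, let
\[
\delta(k,s)=f_k(\alpha s)-f_k(\alpha).
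\]
Then $b^*=1$ if $\delta>0$, $b^*=s$ if $\delta<0$, and both extremes are optimal if $\delta=0$.

\begin{theorem}\label{thm:switch}
Assume shifted gamma service and fix $n\ge2$.

(a) If a single batch is optimal for $(k,s)$ with $s\ge2$, then it is the only optimal policy for every other pair $(\tilde k,\tilde s)$ with $k\le\tilde k\le n$ and $\tilde s\ge s$.

(b) If $\E[X_{k:n}]\le\E[X]$, then $b^*=1$ for every $s$. Otherwise $b^*=s$ for all sufficiently large $s$.
\end{theorem}

\begin{proof}
(a) Suppose $\delta(k,s)\le0$. For $\tilde s>s$, apply \eqref{eq:uni} to $\alpha<\alpha s<\alpha\tilde s$ to get
\begin{equation}\label{eq:after}
f_k(\alpha\tilde s)<f_k(\alpha s)\le f_k(\alpha).
\end{equation}
Thus $\delta(k,\tilde s)<0$.

To increase $k$, let $h(u)=g(\alpha s,u)-g(\alpha,u)$. By Lemma~\ref{lem:first},
\[
\log\frac{g(\alpha s,u)}{g(\alpha,u)}=\int_\alpha^{\alpha s}(r+\theta-1)\,\frac{da}a
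\]
is strictly decreasing in $u$. Also $\int_0^1h\,du=0$. So there is a point $u_s\in(0,1)$ with
\begin{equation}\label{eq:cross}
h>0\text{ on }(0,u_s),\qquad h<0\text{ on }(u_s,1).
\end{equation}
For $k<n$, the ratio $\lambda=w_{k+1}/w_k$ is positive and strictly increasing. Hence
\begin{multline*}
\delta(k+1,s)-\lambda(u_s)\,\delta(k,s)\\
=\int_0^1h\,w_k\,\big(\lambda-\lambda(u_s)\big)\,du<0,
\end{multline*}
and $\delta(k+1,s)<0$. Iterating the two steps proves (a).

(b) The condition $\E[X_{k:n}]\le\E[X]$ means $f_k(\alpha)\le1$. By \eqref{eq:f},
\begin{equation}\label{eq:limit}
|f_k(a)-1|\le\|w_k\|_\infty\,\E\Big|\frac{Z_a}{a}-1\Big|\le\frac{\|w_k\|_\infty}{\sqrt a}.
\end{equation}
Suppose that $f_k(\alpha)\le1$ and that $\delta(k,s)\le0$ for some $s\ge2$. Repeated use of \eqref{eq:after} shows that $f_k(\alpha\tilde s)$ is strictly decreasing for $\tilde s\ge s$. Its limit is then below $1$, contrary to \eqref{eq:limit}. If instead $f_k(\alpha)>1$, then $\delta(k,s)\to1-f_k(\alpha)<0$.
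\end{proof}

\head{The Threshold Rate} Let $\alpha=1$, so that $g(1,u)=-\log(1-u)$. Write $R_s$ for the point $u_s$ in \eqref{eq:cross}. Explicitly, $R_s=1-e^{-m_s}$, where $m_s$ is the unique positive solution of $P(s,sm)=1-e^{-m}$, that is, of
\[
e^{(s-1)m}=\sum_{j=0}^{s-1}\frac{(sm)^j}{j!}.
\]
For $s=2$ the equation is $e^m=1+2m$. So $R_2=0.7153\ldots$ is the constant $R'$ of \cite[Thm.~4]{ssw}.

\begin{theorem}\label{thm:rate}
For shifted exponential service, $n\ge2$, $1\le k\le n$, and $s\ge2$,
\begin{align*}
k\le nR_s&\ \Longrightarrow\ b^*=1,\\
k\ge(n+1)R_s&\ \Longrightarrow\ b^*=s .
\end{align*}
At most one integer $k$ satisfies neither condition. The sequence $R_s$ is strictly decreasing with limit $1-1/e$.
\end{theorem}

\begin{proof}
Write $m=m_s$ and $\chi(x)=g(s,1-e^{-x})$, so that $\chi(m)=m$. Let $\zeta=Z^1_{k:n}$. By \eqref{eq:f},
\[
\delta(k,s)=\E[\chi(\zeta)-\zeta].
\]
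By R\'enyi's representation \cite{renyi}, $\zeta$ is distributed as $\sum_j\xi_j/j$, where the $\xi_j$ are independent standard exponentials. Here and below, $j$ runs from $n-k+1$ to $n$. The mean and variance of $\zeta$ are $\mu=\sum_j1/j$ and $\sigma^2=\sum_j1/j^2$.

\emph{Step 1: two tangent bounds.} Let $u=1-e^{-x}$. The derivative of $\chi$ is $\dot\chi(x)=g'(s,u)/g'(1,u)$, so \eqref{eq:logder} gives
\begin{align*}
\log\dot\chi(x)&=\int_1^s(\theta-1)\,\frac{da}a,\\
\log\frac{x\dot\chi(x)}{\chi(x)}&=-\int_1^sr\,\frac{da}a .
\end{align*}
The first expression is strictly decreasing in $x$, so $\chi$ is strictly concave. The second is negative and increasing, so $\log\chi$ is convex in $\log x$ and $\gamma=\dot\chi(m)$ lies in $(0,1)$. The two tangents at $x=m$ give, for $x\ne m$,
\[
x\,(m/x)^{1-\gamma}\le\chi(x)<m+\gamma(x-m).
\]
Using $e^y>1+y$ for $y\ne0$ on the left and taking expectations, we get
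\begin{equation}\label{eq:sandwich}
\E\Big[\zeta\log\frac m\zeta\Big]<\frac{\delta(k,s)}{1-\gamma}<m-\mu .
\end{equation}
The concavity of $\chi$, and the use of such concavity to bound expected order statistics, are due to van Zwet \cite{zwet}.

\emph{Step 2: high rates.} If $k\ge(n+1)R_s$, then
\[
\mu>\log\frac{n+1}{n+1-k}\ge-\log(1-R_s)=m .
\]
So $\delta(k,s)<0$ by \eqref{eq:sandwich}.

\emph{Step 3: an entropy bound.} We claim that $Y=\zeta/\mu$ satisfies
\begin{equation}\label{eq:ent}
\E[Y\log Y]\le\frac{\sigma^2}{2\mu^2}.
\end{equation}
Write $Y=\sum_j\beta_j\xi_j$ with $\beta_j=1/(j\mu)$, so that $\sum_j\beta_j=1$. Put $\beta=\sum_j\beta_j^2=\sigma^2/\mu^2$ and $\tilde Y=\beta Z_{1/\beta}$. By Jensen's inequality with weights $\beta_j$, for $t>0$,
\begin{align*}
-\log\E[e^{-tY}]&=\int_0^t\sum_j\frac{\beta_j}{1+\tau\beta_j}\,d\tau\\
&\ge\int_0^t\frac{d\tau}{1+\tau\beta}=-\log\E[e^{-t\tilde Y}].
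\end{align*}
Integration by parts and Frullani's formula give
\[
y\log y=\int_0^\infty\frac{e^{-ty}-1+y(1-e^{-t})}{t^2}\,dt .
\]
For each $y>0$ the integrand has constant sign, so Fubini's theorem applies to $Y$ and $\tilde Y$. Both have mean $1$, and therefore
\[
\E[Y\log Y]\le\E[\tilde Y\log\tilde Y]=\psi(1+1/\beta)+\log\beta .
\]
The standard inequality $\psi(1+x)<\log x+1/(2x)$ for $x>0$ now gives \eqref{eq:ent}.

\emph{Step 4: low rates.} Let $k\le nR_s$; in particular $k<n$. If $\mu\le1$, then $b^*=1$ by Theorem~\ref{thm:switch}(b). Assume $\mu>1$. Comparing power series shows that $-\log(1-x)\ge xe^{x/2}$ for $0\le x<1$. With Jensen's inequality for the weights $\beta_j$, we get
\begin{align*}
m&\ge\log\frac n{n-k}=-\sum_j\log\Big(1-\frac1j\Big)\\
&\ge\sum_j\frac{e^{1/(2j)}}{j}\ge\mu\,e^{\sigma^2/(2\mu)}\ge\mu\,e^{\sigma^2/(2\mu^2)} .
\end{align*}
Together with \eqref{eq:ent}, this gives
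\[
\E\Big[\zeta\log\frac m\zeta\Big]=\mu\Big(\log\frac m\mu-\E[Y\log Y]\Big)\ge0 .
\]
So $\delta(k,s)>0$ by \eqref{eq:sandwich}.

\emph{Step 5: the remaining claims.} The interval $(nR_s,(n+1)R_s)$ has length less than $1$, so it contains at most one integer. Since $g(s,R_s)=g(1,R_s)$, Theorem~\ref{thm:main}(a) gives $g(s+1,R_s)<g(1,R_s)$. By \eqref{eq:cross}, $R_{s+1}<R_s$. Finally, $g(s,u)\to1$ for each $u$ by the law of large numbers, while $g(1,u)-1$ changes sign at $u=1-1/e$. By \eqref{eq:cross}, $R_s\to1-1/e$.
\end{proof}

\head{Exact Examples} Take $n=10$, as in the simulations of \cite[Fig.~2]{ssw}. We have $10(1-1/e)>6$ and $11R_2<8$. By Theorem~\ref{thm:rate}, for every task size, $b^*=1$ when $k\le6$ and $b^*=s$ when $k\ge8$. Thus $R=0.7$, where those simulations found a dependence on the job size, is the only rate at which such a dependence can occur.

Next take $n=4$ and $k=3$, so that $4R_s<k<5R_s$ for every $s\ge2$. Here $f_3(1)=13/12>1$, so $b^*=s$ for large $s$. The minimum of $j$ copies of $Z_2$ has mean $M_j=\int_0^\infty(1+x)^je^{-jx}dx$, which gives $M_2=5/4$, $M_3=26/27$, and $M_4=103/128$. By inclusion--exclusion,
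\[
f_3(2)=\frac{6M_2-8M_3+3M_4}{2}=\frac{7639}{6912}>\frac{13}{12}.
\]
So $b^*=1$ for $s=2$, and both outcomes occur in the gap left by Theorem~\ref{thm:rate}. Since $R=3/4>R'$, the example also shows that the limiting rule of \cite[Thm.~4]{ssw} can fail for finite $n$. By Theorem~\ref{thm:rate}, the rule holds for every $n$ once $k/n$ is replaced by $k/(n+1)$.

\subsection{Joint Choice of Code Rate and Batch Size}

We now let the master change the code between generations, in the spirit of the layered codes of \cite{ferdinand}. Fix a nonempty set $\mathcal K\subseteq\{1,\dots,n\}$, and consider job sizes $J$ divisible by every member of $\mathcal K$. Generation $i$ encodes $k_ib_i$ new CUs of the job with an $(n,k_i)$ MDS code, where $k_i\in\mathcal K$. Both $k_i$ and $b_i$ may depend on the past, and $\sum_ik_ib_i=J$. Define
\[
C_{\rm unit}=\min_{k\in\mathcal K}\frac{c_k(1)}k,\qquad
C_{\rm one}(J)=\min_{k\in\mathcal K}\frac{c_k(J/k)}k .
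\]

\begin{theorem}\label{thm:joint}
Assume shifted gamma service, and fix $n\ge2$ and $\mathcal K$.

(a) The minimum of $\E[T]$ is $J\min\{C_{\rm unit},C_{\rm one}(J)\}$. It is attained by one fixed code, with unit batches or with a single batch.

(b) If $C_{\rm one}(J)<C_{\rm unit}$, then the same holds for every larger admissible job size.

(c) If $\alpha=1$, $\Delta>0$, and $n\in\mathcal K$, then splitting ($k=n$) with a single batch is optimal for all sufficiently large admissible $J$.
\end{theorem}

\begin{proof}
(a) As in \eqref{eq:T},
\[
\E[T]=\E\Big[\sum_ik_ib_i\,\frac{c_{k_i}(b_i)}{k_i}\Big].
\]
Since $1\le b_i\le J/k_i$, Theorem~\ref{thm:main}(a) bounds each fraction below by $\min\{C_{\rm unit},C_{\rm one}(J)\}$. The code and batch size that achieve this minimum attain the bound.

(b) Let $k$ attain $C_{\rm one}(J)$. Then $c_k(J/k)<c_k(1)$, so $J/k\ge2$. By \eqref{eq:after}, $c_k(\tilde J/k)<c_k(J/k)$ for $\tilde J>J$.

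(c) For $\alpha=1$ we have $f_k(1)=\sum_{j=n-k+1}^n1/j\ge k/n$, with strict inequality for $k=n$. Since $\Delta>0$, it follows that $c_k(1)/k>(\Delta+W)/n$ for every $k$. By \eqref{eq:limit}, $c_k(J/k)/k\to(\Delta+W)/k$ as $J\to\infty$. This limit is smallest at $k=n$ alone, and (a) completes the proof.
\end{proof}

\subsection{Other Codes and Other Service Times}

The proof of Theorem~\ref{thm:main} uses the MDS property only through the shape of $w_k$. A general code specifies which sets of workers suffice for decoding. We assume that these sets are closed under adding workers, include the full set, and exclude the empty set. A generation ends when the finished workers first form such a set. Let $\pi_j$ be the probability that this happens at the $j$-th completion when the workers finish in uniformly random order. In reliability theory, $(\pi_1,\dots,\pi_n)$ is called the signature \cite{samaniego}.

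\begin{theorem}\label{thm:codes}
Assume shifted gamma service and a code whose signature satisfies $\pi_1\le\dots\le\pi_{j_0}\ge\dots\ge\pi_n$ for some $j_0$. Then, for every task size $s$, unit batches or a single batch minimize $\E[T]$ over all policies.
\end{theorem}

\begin{proof}
The finishing order is independent of the order statistics. So \eqref{eq:T} and \eqref{eq:f} hold with $w_k$ replaced by $w=\sum_j\pi_jw_j$. With $t=u/(1-u)$, the derivative $w'(u)$ is a positive function times
\[
\sum_{j=1}^{n-1}(\pi_{j+1}-\pi_j)\binom{n-2}{j-1}t^{\,j-j_0}.
\]
Every nonzero term is strictly decreasing in $t$, except for the constant term with $j=j_0$. So $w'$ vanishes identically, has constant sign, or changes sign once from positive to negative. In the first case all policies have the same cost. In the other two, the proof of Theorem~\ref{thm:main} applies unchanged, with $u_0$ the zero of $w'$ if there is one.
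\end{proof}

\head{A Counterexample} Some restriction on the service time is necessary. Intermediate optimal sizes are reported in \cite{ssw} for bi-modal service. They also occur for a mixture of two exponentials, as follows.

Let $n=4$ and $k=3$. Let a CU take time $\xi$ with probability $1-\epsilon$ and time $\xi/\epsilon$ with probability $\epsilon$, where $\xi$ is standard exponential and the choice is independent of $\xi$. Write $c^\epsilon(b)$ for the cost per CU. Since $\xi/\epsilon\ge\xi$, we have $c^\epsilon(1)\ge f_3(1)=13/12$.

By \eqref{eq:limit}, we can fix an integer $b>1$ with $f_3(b)<13/12$. In a generation of size $b$, let $M$ be the sum of the $4b$ underlying exponentials. If exactly one CU is slow, which has probability $O(\epsilon)$, the generation lasts at most $M$. If several are slow, which has probability $O(\epsilon^2)$, it lasts at most $M/\epsilon$. Hence $c^\epsilon(b)\le f_3(b)+O(\epsilon)$, and we can fix $\epsilon<1/2$ with $c^\epsilon(b)<13/12$.

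By the law of large numbers in $L^1$, $c^\epsilon(s)\to2-\epsilon>13/12$ as $s\to\infty$. For all large multiples $s$ of $b$, the batch size $b$ is therefore strictly better than both $1$ and $s$.

\end{document}
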